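# A short proof of the error bound for fixed design regression with real and artificial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furer, Kohler and Krzyżak (2012) bounded the $L_2$ error of a weighted least squares estimate based on real and artificial data. In this article we give a short and self-contained proof of their theorem. The function class is discretized by always selecting an uncovered point of smallest norm. The position of a point in the resulting list is bounded by a local covering number for every radius exceeding its norm, so one union bound and one telescoping sum control the noise on the whole class. Neither the peeling device nor a maximal inequality from empirical process theory is used.

*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Chaining, fixed design regression, least squares, local covering numbers, $L_2$ error.

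## 1 Introduction

In fixed design regression one observes

$$Y_i=m(x_i)+W_i\qquad(i=1,\dots,n),$$

where $x_1,\dots,x_n\in[0,1]$ are deterministic and the errors $W_1,\dots,W_n$ are independent and centered. The unknown function $m:[0,1]\to\mathbb R$ is to be recovered with small $L_2$ error.

### 1.1 Least squares with real and artificial data

Suppose that approximations $\hat Y_{n+1},\dots,\hat Y_N$ of the values of $m$ at further points $x_{n+1},\dots,x_N\in[0,1]$ are available, where $N=n+N_n$. Given $w^{(n)}\in[0,1]$, put $w_i=w^{(n)}/n$ for $i\le n$ and $w_i=(1-w^{(n)})/N_n$ for $i>n$. For a class $\mathcal F_n$ of functions, Furer, Kohler and Krzyżak (2012) introduced the estimate

$$\bar m_n=\arg\min_{f\in\mathcal F_n}\Big(\sum_{i=1}^n w_i|f(x_i)-Y_i|^2+\sum_{i=n+1}^N w_i|f(x_i)-\hat Y_i|^2\Big).\tag{1}$$

Their Theorem 1 bounds its $L_2$ error under a condition on the covering numbers of balls in $\mathcal F_n$. We prove this theorem from first principles. As in their paper, minima over $\mathcal F_n$ are taken to be attained.

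### 1.2 Discussion of related results

The original proof starts from a deterministic lemma, proved in four steps, which extends a lemma of Kohler (2006). It then cuts the class into shells by the peeling device. On each shell it applies Corollary 8.3 in van de Geer (2000), an exponential maximal inequality whose proof is a separate chaining argument.

Shorter reductions are known. The basic inequality for least squares estimates, which we use in place of that lemma, is classical (cf., e.g., van de Geer (2000)). For star-shaped classes and Gaussian errors, rescaling can replace peeling, and one concludes by Gaussian concentration and the entropy bound of Dudley (1967) (cf., e.g., Chapter 13 in Wainwright (2019) or Section 6 in Sen (2026)). The idea of comparing the noise with a quadratic term on the whole class, as in our Lemma 2, is that of the offset processes of Rakhlin and Sridharan (2014) and Liang, Rakhlin and Sridharan (2015). Their chaining bounds involve covering numbers of the whole class. In the theorem below only local covering numbers are controlled, and the class need not be star-shaped.

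Our proof also uses chaining, stopped by the Cauchy-Schwarz inequality as in van de Geer (2000). Chaining bounds which depend on the individual point appear in Garsia, Rodemich and Rumsey (1970), Audibert and Bousquet (2007) and Maurer (2010); see Xu (2026) for a comparison. They are expressed through measures or codes, which here would still have to be built from the covers of balls of all radii. Greedy selection and union bounds with weights $1/j^2$ are familiar from generic chaining (cf., e.g., Talagrand (1996) and Section 4 in Borst et al. (2020)).

The step which we have not found in this literature is to select the points of a net in order of increasing norm (Lemma 1). One net per resolution then serves all radii, and a chain never leaves the ball around the origin in which it starts. This removes the shells, the separate system of nets for each shell, and the need to bound the supremum over any ball.

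### 1.3 Outline

Section 2 states the theorem and Section 3 proves it. Two standard tail bounds for sums of independent random variables are verified in the Appendix.

## 2 Main result

The errors are assumed to satisfy

$$\max_{i=1,\dots,n}K^2\,\mathbf E\{e^{W_i^2/K^2}-1\}\le\sigma_0^2\tag{2}$$

for constants $K,\sigma_0>0$. The design is equidistant, i.e., $x_i=i/n$ and $x_{n+j}=j/N_n$, or more generally satisfies

$$\sum_{i=1}^n\Big|x_i-\frac in\Big|^2\le C\quad\text{and}\quad\sum_{j=1}^{N_n}\Big|x_{n+j}-\frac j{N_n}\Big|^2\le C\tag{3}$$

for a constant $C$ (cf. Remark 1).

For $s,t\in\mathbb R^n$ let $\langle s,t\rangle_n=\frac1n\sum_{i=1}^n s_it_i$ and $\|t\|_n^2=\langle t,t\rangle_n$. In these expressions a function stands for the vector of its values at $x_1,\dots,x_n$. By $\mathcal N_2(u,\mathcal G,x_1^n)$ we denote the least number of closed $\|\cdot\|_n$-balls of radius $u$ needed to cover $\mathcal G$. Requiring open balls, or centers in $\mathcal G$, only increases this number, so the theorem holds for those conventions too. The notation $a_n=O_{\mathbf P}(b_n)$ means that $\mathbf P\{a_n>c\,b_n\}\to0$ for some constant $c$.

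**Theorem 1** (Furer, Kohler and Krzyżak (2012)). *Assume (2) and (3), and set $\tau=(K^2+\sigma_0^2)^{1/2}$ and $c_1=128\tau$. Let $m$ be Lipschitz-continuous, and let the supremum norm and the Lipschitz constant of every $f\in\mathcal F_n$ be at most $\log n$. Let $\delta_n>0$ satisfy $\delta_n\to0$, $n\delta_n\to\infty$ and*

$$\sqrt n\,\delta\ge c_1\int_{\delta/(2^9\sigma_0)}^{\sqrt\delta}\Big(\log\mathcal N_2\big(u,\{f-g:f\in\mathcal F_n,\ \|f-g\|_n^2\le\delta\},x_1^n\big)\Big)^{1/2}du\tag{4}$$

*for all $\delta\ge\delta_n$ and $g\in\mathcal F_n$. Then*

$$\begin{aligned}\int_0^1|\bar m_n(x)-m(x)|^2dx=O_{\mathbf P}\Bigg(&(\log n)^2\Big(\frac{w^{(n)}}n+\frac{1-w^{(n)}}{N_n}\Big)+\frac{1-w^{(n)}}{N_n}\sum_{j=1}^{N_n}|\hat Y_{n+j}-m(x_{n+j})|^2\\&+w^{(n)}\delta_n+\min_{f\in\mathcal F_n}\sum_{i=1}^Nw_i|f(x_i)-m(x_i)|^2\Bigg).\end{aligned}$$

**Remark 1.** a) The original statement mentions no condition on the design. Its proof, however, uses the equidistant design (Lemma 3 and Section 4.4 of that paper), which is the case $C=0$ of (3). Some condition is necessary. Take all $x_i=0$, $m=0$, $\hat Y_i=0$, $N_n=n$, $\delta_n=n^{-1/2}$ and $\mathcal F_n=\{x\mapsto x\}$. Then the bound tends to zero, while the $L_2$ error equals $1/3$.

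b) The proof below shows that the exceptional probability is $O(1/n)$. The artificial data may depend on the real data in any way.

## 3 Proofs

### 3.1 Nets ordered by the norm

**Lemma 1.** *Let $H\subset\mathbb R^n$ be bounded with $0\in H$, and let $T$ be its closure. Let $\mathcal N(u,\delta)$ be the least number of closed balls of radius $u$ covering $\{t\in H:\|t\|_n^2\le\delta\}$. For each $k\in\mathbb Z$ there are a finite list $p_{k,1},p_{k,2},\dots$ in $T$ and a map $\pi_k$ from $T$ to this list with the following properties.*

*a) For all $t\in T$ we have $\|t-\pi_k(t)\|_n<2^k$ and $\|\pi_k(t)\|_n\le\|t\|_n$. If $\|t\|_n<2^k$, then $\pi_k(t)=0$.*

*b) If $\|p_{k,j}\|_n^2<\delta$ and $0<u<2^{k-1}$, then $j\le\mathcal N(u,\delta)$.*

**Proof.** Put $p_{k,1}=0$. As long as $T$ contains points at distance at least $2^k$ from all points listed so far, append one of smallest norm. Since $T$ is compact, these minima exist and the procedure stops. Let $\pi_k(t)$ be the first point of the list at distance less than $2^k$ from $t$. When this point was selected, $t$ was still a candidate. This gives a).

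The norms are nondecreasing along the list. Hence in b) the points $p_{k,1},\dots,p_{k,j}$ all lie in the closure of $\{t\in H:\|t\|_n^2\le\delta\}$, and thus in any finite union of closed balls covering this set. Their mutual distances exceed $2u$, so a ball of radius $u$ contains at most one of them. □

### 3.2 A bound on the noise

Write $W=(W_1,\dots,W_n)$. We need only two standard consequences of (2), both checked in the Appendix. For $r,y>0$ and fixed $t\in\mathbb R^n$ with $\|t\|_n\le r$,

$$\mathbf P\Big\{\langle t,W\rangle_n>2\tau r\sqrt{y/n}\Big\}\le e^{-2y},\qquad\text{and}\qquad\mathbf P\{\|W\|_n>2\sigma_0\}\le\frac{K^2}{n\sigma_0^2}.\tag{5}$$

**Lemma 2.** *Under the assumptions of Theorem 1, fix $g\in\mathcal F_n$ and put $\varepsilon_n=\delta_n+c_1^2(\log n)/n$. With probability $1-O(1/n)$,*

$$\langle f-g,W\rangle_n\le\tfrac14\big(\|f-g\|_n^2+\varepsilon_n\big)\qquad\text{for all }f\in\mathcal F_n.\tag{6}$$

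**Proof.** Apply Lemma 1 to $H=\{f-g:f\in\mathcal F_n\}$. Consider the event that $\|W\|_n\le2\sigma_0$ and

$$\langle p_{k,j}-\pi_{k+1}(p_{k,j}),W\rangle_n\le4\tau\,2^k\sqrt{\frac{\log(nj)}n}\qquad\text{for all }|k|\le n\text{ and all }j.\tag{7}$$

By (5) with $r=2^{k+1}$ and $y=\log(nj)$, its complement has probability at most

$$\frac{K^2}{n\sigma_0^2}+(2n+1)\sum_{j\ge1}\frac1{(nj)^2}=O(1/n).$$

We show that (6) holds on this event when $n$ is large.

Let $t\in H$ and put $\delta=\|t\|_n^2+\varepsilon_n$. Let $a$ be the integer with

$$\frac{\delta}{2^7\sigma_0}\le2^a<\frac{\delta}{2^6\sigma_0},$$

and let $b\ge a$ be the smallest integer with $2^b\ge\sqrt\delta$. For $a\le k<b$ we have $\varepsilon_n/(2^7\sigma_0)\le2^k<(4(\log n)^2+\varepsilon_n)^{1/2}$. So these $k$ satisfy $|k|\le n$ once $n$ exceeds a bound which does not depend on $t$.

Round $t$ to coarser and coarser nets by setting $t_a=\pi_a(t)$ and $t_{k+1}=\pi_{k+1}(t_k)$, and write $t_k=p_{k,j_k}$. Lemma 1 a) gives $\|t_k\|_n\le\|t\|_n<\sqrt\delta$ and $t_b=0$. For $a\le k<b$ the disjoint intervals $(2^{k-2},2^{k-1})$ lie in $[\delta/(2^9\sigma_0),\sqrt\delta]$. Hence Lemma 1 b) and (4) yield

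$$\sum_{k=a}^{b-1}2^k\sqrt{\log j_k}\le4\sum_{k=a}^{b-1}\int_{2^{k-2}}^{2^{k-1}}\sqrt{\log\mathcal N(u,\delta)}\,du\le\frac{4\sqrt n\,\delta}{c_1}.$$

Since $\log n\le n\delta/c_1^2$, we also have

$$\sum_{k=a}^{b-1}2^k\sqrt{\log n}\le2\sqrt{\delta\log n}\le\frac{2\sqrt n\,\delta}{c_1}.$$

If $b=a$, the sums are empty and both bounds are trivial. The Cauchy-Schwarz inequality and (7) now give

$$\langle t,W\rangle_n=\langle t-t_a,W\rangle_n+\sum_{k=a}^{b-1}\langle t_k-t_{k+1},W\rangle_n\le2^a\cdot2\sigma_0+\frac{4\tau}{\sqrt n}\cdot\frac{6\sqrt n\,\delta}{c_1}\le\frac\delta{32}+\frac{3\delta}{16}<\frac\delta4.\qquad□$$

### 3.3 Proof of Theorem 1

For $s,t\in\mathbb R^N$ let $\langle s,t\rangle_w=\sum_{i=1}^Nw_is_it_i$, with seminorm $\|\cdot\|_w$. Here functions are evaluated at $x_1,\dots,x_N$. Extend $W$ by zeros and write the vector of all $N$ responses as $m+W+e$. Thus $e_i=0$ for $i\le n$ and $e_i=\hat Y_i-m(x_i)$ for $i>n$.

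Let $g$ be a deterministic minimizer of $\|f-m\|_w$ over $f\in\mathcal F_n$, and put $h=\bar m_n-g$. By (1),

$$\|m+W+e-g-h\|_w^2\le\|m+W+e-g\|_w^2.$$

Expand the square and use $w^{(n)}\|h\|_n^2\le\|h\|_w^2$. On the event (6) we obtain

$$\begin{aligned}\|h\|_w^2&\le2w^{(n)}\langle h,W\rangle_n+2\langle h,m-g+e\rangle_w\\&\le\tfrac12\|h\|_w^2+\tfrac12w^{(n)}\varepsilon_n+\tfrac14\|h\|_w^2+4\|m-g+e\|_w^2.\end{aligned}$$

So $\|h\|_w^2\le2w^{(n)}\varepsilon_n+16\|m-g+e\|_w^2$, and $\varphi=\bar m_n-m$ satisfies

$$\|\varphi\|_w^2\le2\|h\|_w^2+2\|g-m\|_w^2\le4w^{(n)}\varepsilon_n+64\|e\|_w^2+66\|g-m\|_w^2.\tag{8}$$

For large $n$ the Lipschitz constant of $\varphi$ is at most $2\log n$. Then for $(i-1)/n\le x\le i/n$,

$$\varphi(x)^2\le2\varphi(x_i)^2+16(\log n)^2\big(|x_i-i/n|^2+n^{-2}\big).$$

Integrate over this interval, sum over $i$ and use (3). Do the same for the artificial design points, and average the two results with weights $w^{(n)}$ and $1-w^{(n)}$. This gives

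$$\int_0^1\varphi(x)^2dx\le2\|\varphi\|_w^2+16(C+1)(\log n)^2\Big(\frac{w^{(n)}}n+\frac{1-w^{(n)}}{N_n}\Big).$$

Now insert (8). The quantities $\|e\|_w^2$ and $\|g-m\|_w^2$ are the second and the fourth term of the asserted bound. Finally, $w^{(n)}\varepsilon_n=w^{(n)}\delta_n+c_1^2w^{(n)}(\log n)/n$ is at most the third term plus $c_1^2$ times the first. □

## Appendix: Proof of (5)

We use the inequalities $e^x\le1+x+\frac{x^2}2e^{|x|}$, $|\lambda W_i|\le\frac{\lambda^2K^2}2+\frac{W_i^2}{2K^2}$ and $ze^{z/2}\le e^z-1$ for $z\ge0$. Together with $\mathbf EW_i=0$ and (2) they give, for $\lambda\in\mathbb R$,

$$\mathbf Ee^{\lambda W_i}\le1+\frac{\lambda^2}2e^{\lambda^2K^2/2}\,\mathbf E\big\{W_i^2e^{W_i^2/(2K^2)}\big\}\le1+\frac{\lambda^2\sigma_0^2}2e^{\lambda^2K^2/2}\le e^{\lambda^2\tau^2/2}.$$

By independence, $\mathbf Ee^{\lambda\langle t,W\rangle_n}\le e^{\lambda^2\tau^2r^2/(2n)}$. Markov's inequality with $\lambda=2\sqrt{ny}/(\tau r)$ yields the first bound.

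Since $z+z^2/2\le e^z-1$ for $z\ge0$, condition (2) also implies $\mathbf EW_i^2\le\sigma_0^2$ and $\mathbf EW_i^4\le2K^2\sigma_0^2$. So $\|W\|_n^2$ has mean at most $\sigma_0^2$ and variance at most $2K^2\sigma_0^2/n$. Chebyshev's inequality yields the second bound. □
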